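# Assessing when an unimportant variable can be omitted from a survival analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variable importance is often used to decide which features are worth collecting in later studies. With a right-censored outcome, however, a feature may also be needed to make censoring uninformative. We ask whether low importance can guarantee that omitting a feature causes little censoring bias. We determine, up to constants, the best guarantee available from any predictiveness measure whose total importance is at most one. No measure for the event time gives any guarantee, even when combined with a measure for the censoring time. For the observed outcome, importance of order $b^2$ can certify bias below $b$. For the event and censoring times predicted jointly, importance of order $b$ suffices. Both orders are optimal, and we give explicit loss functions that attain them. When conditional densities are bounded by $N$, the optimal thresholds in these four cases have orders $b^2/\log N$, $b/\log N$, $b^2+b/(\log N)^{1/2}$ and $b$.

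## 1. Introduction

The intrinsic importance of a feature is the amount by which the best attainable predictiveness falls when that feature is withheld (Williamson et al., 2023). Wolock et al. (2023) developed this notion for right-censored outcomes. They were motivated by HIV vaccine trials, in which a costly baseline measurement of low importance might be left out of future data collection.

Their framework assumes that the event and censoring times are independent given all recorded features. A feature withheld from prediction is therefore still used to adjust for censoring. A later study that does not record the feature loses it for both purposes. This raises a question that, to our knowledge, has not been studied: is there a measure of importance under which an unimportant feature is always safe to omit?

For confounding, the analogous question has a positive answer. Omitted variable bias is bounded in terms of partial $R^2$ values, which are rescaled importances under squared error loss (Cinelli and Hazlett, 2020; Chernozhukov et al., 2021). Hu and Westling (2025) extended these bounds to treatment effects on survival. Their bound concerns confounding of treatment, and takes the survival function given the recorded covariates to be identified.

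For censoring, the closest work is that of Van Lancker et al. (2020). They observed that each change of adjustment set changes the censoring assumption. Following Belloni et al. (2014), they proposed keeping every covariate that predicts either the event time or the censoring time. Their argument rests on a bias expansion within Cox models. Other work describes what can be learned without independent censoring (Tsiatis, 1975; Peterson, 1976; Scharfstein and Robins, 2002), or shows that pooling strata can severely distort the Kaplan–Meier limit (Bladt et al., 2026). These results do not relate the distortion to nonparametric importance.

In this paper, we treat the choice of predictiveness measure as a minimax problem. Our contributions are:

(i) showing that no bounded measure for the event time, alone or combined with one for the censoring time, can certify that omission is safe;

(ii) constructing two bounded measures that do certify it, without smoothness assumptions or density bounds;

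(iii) finding the optimal importance threshold for each of four choices of outcome, including its dependence on a density bound.

All results concern population quantities. Proofs are given in the Supplementary Material.

## 2. Problem setup

### 2.1. Data structure and notation

Let $X$ be a feature vector of any finite dimension, and let $T>0$ and $C>0$ be the event and censoring times. The observed outcome is $(Y,\Delta)$, where $Y:=T\wedge C$ and $\Delta:=1(T\le C)$. We scale time so that the horizon of interest is $1$, and write $D:=\Delta 1(Y\le1)$. The features considered for omission are $X_s$, and the others are $X_{-s}$.

Fix $\eta\in(0,1/4]$. For $3\le N\le\infty$, let $\mathcal M_N$ be the set of laws of $(X,T,C)$ satisfying the following conditions.

**Condition 1.** Given $X$, the times $T$ and $C$ are independent.

**Condition 2.** Almost surely, $\mathrm{pr}(Y>1\mid X)\ge\eta$.

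**Condition 3.** Given $X$, both $T$ and $C$ have Lebesgue densities on $(0,1]$. If $N<\infty$, these densities are at most $N$.

For a law $P$ of $(Y,\Delta)$, put $R_P(t):=P(Y>t)$, and write $Pg$ for the mean of $g$. The Kaplan–Meier limit at the horizon is
$$
\Theta(P):=\exp\{-\Lambda(P)\},\qquad \Lambda(P):=P\{D/R_P(Y)\}.
$$
Let $P_W$ denote the law of $(Y,\Delta)$ given $W$. Under our conditions, $\Theta(P_X)=\mathrm{pr}(T>1\mid X)$. A nonparametric analysis that records only $X_{-s}$ targets $\Theta(P_{X_{-s}})$. We therefore define the *omission bias*
$$
B_s:=E\left|\Theta(P_{X_{-s}})-\mathrm{pr}(T>1\mid X_{-s})\right|.
$$
This bounds the absolute bias of the adjusted marginal survival probability. The two are equal in all our counterexamples, so the results hold for either quantity.

### 2.2. Predictiveness and certification

Let $O$ be an outcome, such as $T$ or $(Y,\Delta)$. A *predictiveness measure for $O$* assigns to each prediction function $f$ a value in $[-\infty,\infty)$ that depends only on the joint law of $\{f(X),O\}$. Predictions may lie in any measurable space. A loss $\ell$ defines the measure $-E\ell\{f(X),O\}$, taken to be $-\infty$ if the loss is not integrable.

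Let $v(W)$ be the supremum of predictiveness over measurable functions of $W$. The importance of $X_s$ is
$$
\psi_s:=v(X)-v(X_{-s}).
$$
A measure is *normalized* on $\mathcal M_N$ if, for every law in that model, $v(\emptyset)$ is finite and the total importance $v(X)-v(\emptyset)$ is at most one. Some normalization is necessary, since importance could otherwise be inflated by rescaling.

The AUC, Brier score, restricted survival time mean squared error and C-index studied by Wolock et al. (2023) are normalized measures for $T$. So are averages of these measures over landmark times.

**Definition 1.** The *certification threshold* for outcome $O$ at tolerance $b$ is
$$
\rho_N(b):=\sup\ \inf\{\psi_s:B_s\ge b\}.
$$
The supremum is over normalized measures for $O$, and the infimum is over laws in $\mathcal M_N$ and index sets $s$. When $T$ and $C$ are predicted *separately*, the supremum is over pairs of normalized measures, and $\psi_s$ is the sum of the two importances.

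Thus, $\rho_N(b)$ is the supremum of the cutoffs for which importance below the cutoff can guarantee $B_s<b$. A threshold of zero means that no such guarantee exists.

## 3. What variable importance can certify

### 3.1. Failure of separate importances

Our first result gives one sequence of laws on which all normalized measures for $T$ or for $C$ fail at once.

**Theorem 1 (vanishing importance with constant bias).** *Let $q_T,q_C\in(0,1)$ satisfy $(1-q_T)(1-q_C)\ge\eta$, and put $\kappa:=1-(1-q_T)(1-q_C)$. There are a number $\theta$, as close as desired to $(1-\kappa)^{q_T/\kappa}$, and laws $\mathbb P_1,\mathbb P_2,\ldots\in\mathcal M_\infty$ with the following properties. Under $\mathbb P_j$, take $X=(X_1,\ldots,X_j)$ and $s=\{j\}$.*

*(a) For every $j$, almost surely, $\mathrm{pr}(T>1\mid X)=1-q_T$ and $\Theta(P_{X_{-s}})=\theta$.*

*(b) Every normalized measure for $T$ or for $C$ satisfies $\sum_j\psi_{\{j\}}(\mathbb P_j)\le1$.*

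For $q_T=q_C=1/2$, the true survival probability is $0.5$, while the reduced analysis gives about $0.397$. The bias can approach one as $\eta$ decreases.

In the construction, the retained features locate a short window in which the event can occur, but do not indicate whether it will occur. The omitted feature locates the event more precisely, and censoring tends to follow just afterwards. Such refinements can be repeated indefinitely, so their importances must vanish. Their effect on the Kaplan–Meier limit stays the same, because that limit is unchanged by rescaling the window. Similar martingales obstruct uniform convexity in Banach spaces (Pisier, 1975).

Omission can also create spurious importance. Suppose this censoring mechanism operates in one of two equally sized random groups, and the other group is uncensored. The reduced analysis then gives the group label Brier score importance $(1-q_T-\theta)^2/4$, although the label is independent of the event time and the other features.

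### 3.2. Optimal thresholds

Our main result shows how the answer changes with the outcome and the density bound.

**Theorem 2 (optimal thresholds).** *There are absolute constants $b_0>0$ and $N_0<\infty$ such that, for $0<b\le b_0$ and $N_0\le N\le\infty$, the threshold $\rho_N(b)$ equals the entry of Table 1 up to factors depending only on $\eta$.*

| | Outcome predicted | $N<\infty$ | $N=\infty$ |
|---|---|---|---|
| (a) | $T$ | $b^2/\log N$ | $0$ |
| (b) | $T$ and $C$ separately | $b/\log N$ | $0$ |
| (c) | $(Y,\Delta)$ | $b^2+b/(\log N)^{1/2}$ | $b^2$ |
| (d) | $(T,C)$ jointly | $b$ | $b$ |

**Table 1.** Order of the certification threshold.

The upper bounds cover all normalized measures, including V-measures of any degree. Each positive entry is attained by a loss function, so measures that compare several participants offer no improvement in order.

## 4. Measures that attain the thresholds

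### 4.1. Separate prediction: the log score

Merge all times beyond $1$ into one point of reference mass one, and use Lebesgue measure on $(0,1]$. Under the log score, the importances for $T$ and $C$ are the conditional mutual informations $I_T:=I(T;X_s\mid X_{-s})$ and $I_C:=I(C;X_s\mid X_{-s})$.

**Proposition 1 (log score).** *On $\mathcal M_N$, each total importance is at most $\log(2N)$, and*
$$
B_s\le4\eta^{-2}\min\{(2I_T)^{1/2},(I_TI_C)^{1/2}\}.
$$

This is a routine consequence of Pinsker's inequality. Theorem 2 shows that no other measure improves on it in order. In particular, the unbounded range of the log score is essential when $N=\infty$.

### 4.2. Joint prediction: the bisection score

A *bisection tree* is a family of intervals $I_w=(l_w,r_w]$ indexed by finite binary words. The root is $(0,1]$. Each interval is split at an interior point $m_w$ into a left child $I_{w0}$ and a right child $I_{w1}$. We require the largest length at depth $k$ to tend to zero.

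The *cells* of the tree are the rectangles
$$
I_{w0}\times I_{w1},\quad I_{w1}\times I_{w0},\quad (0,1]\times(1,\infty),\quad(1,\infty)\times(0,1],\quad(1,\infty)^2.
$$
They partition $(0,\infty)^2$, apart from the diagonal of $(0,1]^2$. The cell containing $(T,C)$ records the first split that separates the two times, and their order.

A prediction is either an abstention, or a tree together with a probability vector $\pi$ on its cells. The *bisection loss* is $7$ for an abstention and $-\log\pi\{\text{cell containing }(T,C)\}$ otherwise.

**Theorem 3 (linear certification).** *On $\mathcal M_\infty$, the total importance under the bisection loss is at most $7$, and*
$$
B_s\le16\eta^{-2}\psi_s.
$$

The score asks for only as much precision as is needed to order $T$ and $C$. For independent times, this takes a bounded number of splits on average, however concentrated their laws are. A similar fact is familiar for the greater-than problem in communication complexity (Kremer et al., 1999). Our proof combines a Hellinger inequality from that field (Bar-Yossef et al., 2004) with a triangular version of the representation of Dabrowska (1988).

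The pair $(T,C)$ is not observed, but this importance is identified under Conditions 1–3. It depends only on the covariate law and the two conditional survival functions on $[0,1]$. These are the nuisance parameters already estimated by Wolock et al. (2023).

### 4.3. Prediction of the observed outcome: the life-table score

A *life table* $a$ consists of times $0=t_0<\cdots<t_n=1$, event proportions $g_1,\ldots,g_n\in[0,1]$, and at-risk probabilities $1=r_0\ge\cdots\ge r_n\ge\eta$. The number of intervals is unrestricted.

Put $g(y):=g_j$ on $(t_{j-1},t_j]$ and $g(y):=0$ for $y>1$. Let $\omega_j:=g_j-g_{j+1}$, with $g_{n+1}:=0$. The formula of Chiang (1968) assigns the table the survival probability
$$
\theta_a:=\prod_j(r_j/r_{j-1})^{g_j}=\prod_jr_j^{\omega_j}\in[\eta,1].
$$
For $\lambda\in(0,1]$, define
$$
\begin{aligned}
\ell_0&:=\{D-g(Y)\}^2+\lambda\sum_j|\omega_j|\{1(Y>t_j)-r_j\}^2,\\
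\ell_1&:=\ell_0-2\eta^2\lambda\,\theta_a\Big[1+\sum_j\omega_j\{1(Y>t_j)/r_j-1\}\Big].
\end{aligned}
$$
The first loss scores a prediction of the event indicator from the follow-up time. It adds a Brier score at each time where that prediction changes. The second loss also rewards a one-step corrected version of $\theta_a$. Let $\psi_s^{(0)}$ and $\psi_s^{(1)}$ be the corresponding importances.

**Theorem 4 (bias as a difference of importances).** *On $\mathcal M_\infty$, the two total importances sum to at most $3$, and*
$$
\left|E\Theta(P_{X_{-s}})-E\Theta(P_X)-\frac{\psi_s^{(0)}-\psi_s^{(1)}}{2\eta^2\lambda}\right|\le\lambda\log(e/\eta),\tag{1}
$$
$$
B_s\le\frac{\psi_s^{(0)}+\psi_s^{(1)}}{2\eta^2\lambda}+\lambda\log(e/\eta).\tag{2}
$$
*The bound on total importance and inequality (1) do not require Condition 1.*

Using a separate table for each loss, $(\ell_0+\ell_1)/3$ defines a normalized measure. With $\lambda=b/\{2\log(e/\eta)\}$, importance below $\eta^2b^2/\{6\log(e/\eta)\}$ guarantees $B_s<b$.

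Inequality (1) also limits how much an adjusted analysis can fluctuate as covariates are added. Let $\theta_j:=E\Theta(P_{X_1,\ldots,X_j})$. Summing (1) with $\lambda=k^{-1/2}$ gives
$$
\sum_{j=1}^k|\theta_j-\theta_{j-1}|\le\{3/(2\eta^2)+\log(e/\eta)\}\,k^{1/2}.
$$
The construction for row (c) of Table 1 shows that the order $k^{1/2}$ is attained.

When densities are bounded, a smoother penalty gives the remaining term in that row.

**Theorem 5 (bounded densities).** *For $3\le N<\infty$, there is a loss for $(Y,\Delta)$, normalized on $\mathcal M_N$, such that $B_s\le K(\log N)^{1/2}\psi_s$. The constant $K$ depends only on $\eta$.*

## 5. Concluding remarks

Low importance for the event time supports removing a feature from a prediction model. Without further assumptions, it does not support ceasing to record the feature. Checking importance for the censoring time separately does not close this gap. Importance for the observed outcome does, and importance for the joint outcome does so at the best possible order.

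The guarantees differ in how they carry over to a new study. The bound based on $I_T$ alone holds for any future censoring mechanism satisfying our conditions. The other bounds refer to the censoring mechanism under which importance is evaluated.

We have considered one horizon and continuous conditional distributions, and have not optimized the dependence on $\eta$. We also do not provide confidence intervals for the new importances. Their oracle predictions are not available in closed form, so inference requires separate work.

# Supplementary Material

Section S1 proves the guarantees of Section 4. Section S2 constructs the counterexamples and proves Theorems 1 and 2.

## S1. Proofs of the guarantees

### S1.1. Additional notation

We bound the bias within a stratum of $X_{-s}$ and then average over strata. In these calculations, $E$ is conditional on $X_{-s}$, and $P:=EP_X$. For a functional $J$, put
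$$
\Gamma(J):=J(P)-EJ(P_X).
$$
By Condition 1, $B_s$ is the average of $|\Gamma(\Theta)|$. The conditional laws of $T$ and $C$ are $\mu_X$ and $\nu_X$, with survival functions $S_X$ and $G_X$. The constant $K$ depends only on $\eta$ and may change between lines.

We use the standard connection between Bayes risk and information (DeGroot, 1962). Suppose that each $\ell(a,\cdot)$ is bounded, that $J(P):=\inf_aP\ell(a,\cdot)$ is bounded, and that the infimum can be restricted to a fixed countable set. The oracle risk given $W$ is then the mean of $J(P_W)$. One inequality follows by conditioning. The other follows by choosing the best of the first $n$ predictions and applying monotone convergence. Hence $\psi_s$ is the average of $\Gamma(J)\ge0$, and total importance is at most $\sup J-\inf J$.

### S1.2. The log score

***Proof of Proposition 1.*** The reference measure has mass $2$, and conditional densities are at most $N$. Mutual information is at most the mean Kullback–Leibler divergence from the normalized reference measure, which is at most $\log(2N)$.

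Let $\|\cdot\|$ denote the $L^1$ norm. If $R_P(1),R_Q(1)\ge\eta$, then
$$
|\Theta(P)-\Theta(Q)|\le|\Lambda(P)-\Lambda(Q)|\le(\eta^{-1}+\eta^{-2})\|P-Q\|.\tag{S1}
$$
Take $Q$ to be the observed law generated by $E\mu_X\otimes E\nu_X$. Then $\Theta(Q)=ES_X(1)$. Cauchy–Schwarz gives $R_Q(1)=ES_X(1)\,EG_X(1)\ge\eta$. Moreover,
$$
E(\mu_X\otimes\nu_X)-E\mu_X\otimes E\nu_X=E\{(\mu_X-E\mu_X)\otimes(\nu_X-E\nu_X)\}.
$$
With times beyond $1$ merged, it follows that
$$
|\Gamma(\Theta)|\le2\eta^{-2}E\big(\|\mu_X-E\mu_X\|\,\|\nu_X-E\nu_X\|\big).
$$
After averaging over strata, Pinsker's inequality bounds the mean squares of the two norms by $2I_T$ and $2I_C$. The second norm is also at most $2$. Cauchy–Schwarz gives both bounds. ∎

### S1.3. The bisection score

***Proof of Theorem 3.*** The loss is nonnegative and abstention costs $7$, so total importance is at most $7$.

*Step 1: the full features give risk below $6$.* Given $X$, split each interval into halves of equal mass under the sum of $\mu_X$ and Lebesgue measure. These split points are measurable in $X$. An interval of depth $k$ has length and $\mu_X$-mass at most $2^{1-k}$.

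Give probability $1/4$ to each of the three outer cells, and probability $4^{-k-2}$ to each cell arising from a word of length $k$. These probabilities sum to one. Let $L$ be the length of the word for the realized cell, with $L=0$ on outer cells. For $k\ge1$,
$$
\mathrm{pr}(L\ge k\mid X)=\sum_{|w|=k}\mu_X(I_w)\nu_X(I_w)\le2^{1-k}.
$$
Thus $E(L\mid X)\le2$, and the conditional risk is at most $4\log4<6$.

*Step 2: improving a reduced prediction.* Take any prediction function of $X_{-s}$ with finite risk. It suffices to improve its risk in each stratum by at least $\eta^2|\Gamma(\Theta)|/16$, using $X$. Where it abstains, Step 1 gives an improvement of at least one.

Elsewhere, keep its tree and replace $\pi$ by the true cell probabilities $\pi_X$. Let $X'$ be an independent copy of $X$ within the stratum, and put $\mathsf h^2:=\sum(\pi_X^{1/2}-\pi_{X'}^{1/2})^2$, summing over cells. The improvement is
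$$
E\,\mathrm{KL}(\pi_X\,\|\,\pi)\ge E\sum(\pi_X^{1/2}-\pi^{1/2})^2\ge\tfrac12E\mathsf h^2.
$$
The last inequality holds because a mean minimizes expected squared distance. It remains to show that every tree satisfies
$$
|\Gamma(\Theta)|\le8\eta^{-2}E\mathsf h^2.\tag{S2}
$$

*Step 3: a determinant bound on the bias.* Put $H(t,c):=E\{S_X(t)G_X(c)\}$, which is at least $\eta$ on $[0,1]^2$. The observed event hazard in the stratum is $-\partial_1\log H(t,t)$, and the true event hazard is $-\partial_1\log H(t,0)$. Therefore,
$$
\log\frac{\Theta(P)}{ES_X(1)}=\iint_{0<c<t\le1}\partial_1\partial_2\log H(t,c)\,dc\,dt.
$$
If $f_X$ and $g_X$ are the two conditional densities, the integrand is dominated by the integrable function $\eta^{-2}[E\{f_X(t)g_X(c)\}+Ef_X(t)\,Eg_X(c)]$.

The cells $I_{w1}\times I_{w0}=(m,r]\times(l,m]$ partition this triangle. The integral over one of them is
$$
\log\frac{H(r,m)H(m,l)}{H(m,m)H(r,l)}.
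$$
For any cell, let $\alpha$ be the $\mu_X$-mass of its first side and $\beta$ the $\nu_X$-mass of its second side. Primes denote the same quantities for $X'$. Put $\bar\alpha:=\alpha+\alpha'$ and $\bar\beta:=\beta+\beta'$. Expanding and symmetrizing in $X$ and $X'$ gives
$$
H(r,m)H(m,l)-H(m,m)H(r,l)=\tfrac12E(U_wV_w),
$$
where
$$
U_w:=\alpha'S_X(m)-\alpha S_{X'}(m),\qquad V_w:=\beta'G_X(m)-\beta G_{X'}(m).
$$
Both products of values of $H$ are at least $\eta^2$. Since $|x-y|\le|\log(x/y)|$ on $(0,1]^2$,
$$
|\Gamma(\Theta)|\le\frac1{2\eta^2}E\sum_w|U_wV_w|.\tag{S3}
$$

*Step 4: summing over cells.* The cells have total mass one under each of the four products of $\mu_X$ or $\mu_{X'}$ with $\nu_X$ or $\nu_{X'}$. Since $\pi_X=\alpha\beta$ on each cell,
$$
Q:=\sum_{\text{cells}}\bar\beta(\sqrt\alpha-\sqrt{\alpha'})^2\le4-4\sum_{\text{cells}}\sqrt{\alpha\beta\alpha'\beta'}=2\mathsf h^2.
$$
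This is the Pythagorean inequality of Bar-Yossef et al. (2004).

For $c\in(0,1]$, let $q(c)$ be the sum of $(\sqrt\alpha-\sqrt{\alpha'})^2$ over cells whose second side contains $c$. Then $\int_{(0,1]} q\,d(\nu_X+\nu_{X'})\le Q$. The first sides of these cells partition $(0,\infty)\setminus\{c\}$. If $c\in I_{w0}$, the interval $(m_w,\infty)$ is a union of those sides. Comparing total variation with Hellinger distance therefore gives
$$
\{S_X(m_w)-S_{X'}(m_w)\}^2\le q(c)\qquad(c\in I_{w0}).
$$
Integrate this over $I_{w1}\times I_{w0}$ against $(\mu_X+\mu_{X'})\otimes(\nu_X+\nu_{X'})$. These cells are disjoint, so
$$
\sum_w\bar\alpha\bar\beta\{S_X(m_w)-S_{X'}(m_w)\}^2\le2Q.
$$

Now $|U_w|\le|\alpha-\alpha'|+\alpha|S_X(m_w)-S_{X'}(m_w)|$. Hence $U_w^2\le\bar\alpha u_w$, where
$$
u_w:=4(\sqrt\alpha-\sqrt{\alpha'})^2+2\bar\alpha\{S_X(m_w)-S_{X'}(m_w)\}^2.
$$
The preceding bounds give $\sum_w\bar\beta u_w\le8Q\le16\mathsf h^2$.

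Exchange the roles of the two times, using the cells whose first side contains a point $t\in I_{w1}$. The interval $(0,m_w]$ is a union of their second sides. The same argument gives $V_w^2\le\bar\beta\tilde u_w$ with $\sum_w\bar\alpha\tilde u_w\le16\mathsf h^2$. Consequently,
$$
\sum_w|U_wV_w|\le\tfrac12\sum_w(\bar\beta u_w+\bar\alpha\tilde u_w)\le16\mathsf h^2.
$$
Together with (S3), this proves (S2). ∎

### S1.4. The life-table score

The proof approximates $\Theta$ by a difference of two optimal values, in the spirit of Lasry and Lions (1986).

***Proof of Theorem 4.*** Fix an observed law $P$ such that $Y$ has a density on $(0,1]$ and $R(1)\ge\eta$, where $R:=R_P$. Write $R_j:=R(t_j)$, and define
$$
A(g):=P\{D-g(Y)\}^2+\lambda\sum_j|\omega_j|R_j(1-R_j),\qquad \theta(g):=\prod_jR_j^{\omega_j}.
$$

*Step 1: the Bayes risks.* We have $P\ell_0=A(g)+\lambda\sum_j|\omega_j|(R_j-r_j)^2$. On $[\eta,1]$, Taylor's theorem gives
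$$
|\log(R_j/r_j)-(R_j/r_j-1)|\le(R_j-r_j)^2/(2\eta^2).
$$
Using $e^x\ge1+x$ and $\theta_a\le1$, we obtain
$$
\theta(g)\ge\theta_a\Big\{1+\sum_j\omega_j(R_j/r_j-1)\Big\}-\frac1{2\eta^2}\sum_j|\omega_j|(R_j-r_j)^2.
$$
Thus $P\ell_1\ge A(g)-2\eta^2\lambda\theta(g)$, with equality when $r_j=R_j$ for all $j$. The Bayes risks are therefore
$$
J_0(P)=\inf_gA(g),\qquad J_1(P)=\inf_g\{A(g)-2\eta^2\lambda\theta(g)\}.
$$
They lie in $[0,1]$ and $[-1,1]$, respectively. For a fixed number of intervals, expected losses are continuous in the table, so a countable dense set of tables suffices. Section S1.1 now gives the bound on total importance.

*Step 2: a nearly optimal table recovers $\Theta$.* Put $u(y):=1(y\le1)/R(y)$. Since $-\log\theta(g)=P(gu)$,
$$
\delta:=\Lambda(P)+\log\theta(g)=P\{(D-g)u\}.
$$
We have $Pu^2=1/R(1)-1\le1/\eta$. Counting the jump of $u$ to zero at time $1$,
$$
\int R(1-R)\,|du|=\int_{R(1)}^1\frac{1-r}{r}\,dr+1-R(1)=\log\frac1{R(1)}\le\log\frac1\eta.
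$$

Let $u_k$ be the right-endpoint step approximation of $u$ on grids that refine the grid of $g$ and have mesh tending to zero. For real $\epsilon$, clip $g+\epsilon u_k$ to $[0,1]$. Clipping increases neither the squared error nor the size of any jump. Letting $k\to\infty$ gives
$$
J_0(P)\le A(g)-2\epsilon\delta+\epsilon^2/\eta+\lambda|\epsilon|\log(1/\eta).
$$
Write $\mathcal E(g):=A(g)-J_0(P)$. Optimizing over $\epsilon$ yields
$$
|\theta(g)-\Theta(P)|\le|\delta|\le\tfrac\lambda2\log(1/\eta)+\{\mathcal E(g)/\eta\}^{1/2}.
$$

*Step 3: comparing the risks.* By Step 1,
$$
\frac{J_0(P)-J_1(P)}{2\eta^2\lambda}=\sup_g\left\{\theta(g)-\frac{\mathcal E(g)}{2\eta^2\lambda}\right\}.
$$
For a lower bound, apply Step 2 along a sequence with $\mathcal E(g)\to0$. For an upper bound, use $(x/\eta)^{1/2}-x/(2\eta^2\lambda)\le\eta\lambda/2$. This gives
$$
-\tfrac\lambda2\log(1/\eta)\le\frac{J_0(P)-J_1(P)}{2\eta^2\lambda}-\Theta(P)\le\tfrac\lambda2\{\log(1/\eta)+\eta\}.
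$$
The interval has length at most $\lambda\log(e/\eta)$ and does not depend on $P$. Hence
$$
\left|\Gamma(\Theta)-\frac{\Gamma(J_0)-\Gamma(J_1)}{2\eta^2\lambda}\right|\le\lambda\log(e/\eta).
$$
Averaging proves (1). Since $\Gamma(J_0),\Gamma(J_1)\ge0$, it also proves (2). ∎

### S1.5. Bounded densities

***Proof of Theorem 5.*** Replace each value $Y>1$ by an independent uniform variable on $(1,2]$. Let $\mathcal P$ be the set of resulting laws of $(Y,D)$ for which $R(1)\ge\eta$ and the density $h$ of $Y$ is at most $2N$. This is a closed convex subset of a separable $L^1$ space. It contains all conditional observed laws arising in $\mathcal M_N$. Integrals below are over $[0,2]$.

Fix $w\in C^3[0,1]$ with $w(r)=1/r$ for $r\ge\eta$, so that $\Lambda(P)=P[Dw\{R(Y)\}]$. Put $K_1:=\max|w'|$, $\phi(r):=r(1-r)$ and $\lambda:=(\log N)^{-1/2}$. For absolutely continuous $g$, let $z:=(g',\lambda h)$, with Euclidean norm $|z|$. Define
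$$
A_g(P):=P\{D-g(Y)\}^2+\lambda\int\phi(R)|z|,\qquad J(P):=\inf_gA_g(P).
$$
Taking $g=0$ shows that $0\le J\le2$. Also define $\mathrm{Ent}(P):=-\int h\log h$, which lies in $[-\log(2N),\log2]$.

Consider any mixture $P=EP_X$ in $\mathcal P$. Put $I:=\Gamma(\mathrm{Ent})$, $\delta_X:=\int|h_X-h|$ and $v(t):=E\{R_X(t)-R(t)\}^2$. Then
$$
\sup|R_X-R|\le\delta_X,\qquad E\delta_X^2\le2I,\qquad E\int(\sqrt{h_X}-\sqrt h)^2\le I.\tag{S4}
$$
Given $g$, set $u_X:=w(R_X)-w(R)$ and $g_X:=g+\epsilon u_X$, where $|\epsilon|=\lambda/K_1$. We compare $A_g(P)$ with $EA_{g_X}(P_X)$.

*Step 1: the squared error.* We have $EP_X(Du_X)=-\Gamma(\Lambda)$. If $W'=w$, integration by parts gives
$$
EP_X(gu_X)=\int\{EW(R_X)-W(R)\}g'.
$$
The boundary terms cancel because every at-risk function runs from $1$ to $0$. By Taylor's theorem, the integral has absolute value at most $(K_1/2)\int v|g'|$. Using (S4) for the term quadratic in $\epsilon$,
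$$
P(D-g)^2-EP_X(D-g_X)^2\ge-2\epsilon\Gamma(\Lambda)-\lambda\int v|z|-K\lambda^2I.\tag{S5}
$$

*Step 2: the penalty.* Write $(g_X',\lambda h_X)=z+e_X$, where $e_X=(\epsilon u_X',\lambda(h_X-h))$ and
$$
u_X'=-w'(R_X)(h_X-h)-\{w'(R_X)-w'(R)\}h.
$$
Since $Eh_X=h$ and $ER_X=R$, Taylor's theorem gives
$$
|e_X|\le K\lambda(|h_X-h|+\delta_Xh),\qquad |Ee_X|\le K\lambda E(\delta_X|h_X-h|+\delta_X^2h).\tag{S6}
$$
On $\{h=0\}$, $e_X$ vanishes almost everywhere, almost surely. Elsewhere, put $n:=z/|z|$. Since $|z|\ge\lambda h$,
$$
|z+e_X|-|z|-n\cdot e_X\le\min\left\{\frac{|e_X|^2}{2|z|},2|e_X|\right\}\le K\lambda\{(\sqrt{h_X}-\sqrt h)^2+\delta_X^2h\}.
$$
Here we used $\min\{(h_X-h)^2/h,|h_X-h|\}\le6(\sqrt{h_X}-\sqrt h)^2$, which follows by treating $h_X\le2h$ and $h_X>2h$ separately.

For the linear term, $n$ is not random, and
$$
|E\{\phi(R_X)e_X\}|\le E(\delta_X|e_X|)+|Ee_X|.
$$
By (S4) and (S6), these bounds imply $E\int\phi(R_X)(|z+e_X|-|z|)\le K\lambda I$. Since $E\phi(R_X)=\phi(R)-v$,
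$$
\int\phi(R)|z|-E\int\phi(R_X)|z+e_X|\ge\int v|z|-K\lambda I.\tag{S7}
$$

*Step 3: constructing the loss.* Add (S5) and $\lambda$ times (S7). The terms involving $v$ cancel. Choose the sign of $\epsilon$ opposite to that of $\Gamma(\Lambda)$, use $A_{g_X}(P_X)\ge J(P_X)$, and take the infimum over $g$. This yields
$$
|\Gamma(\Lambda)|\le\Gamma(\Phi),\qquad \Phi:=\frac{K_1}{2\lambda}(J+K\lambda^2\mathrm{Ent}).
$$
The range of $\Phi$ has length at most $K(\log N)^{1/2}$.

We pass from $\Lambda$ to $\Theta$ by a composition argument of the kind used by Hartman (1959). Convexity of the exponential gives $E\Theta(P_X)\ge\Theta(P)\{1+\Gamma(\Lambda)\}$, so $\Gamma(\Theta)\le\Gamma(\Phi)$. Since also $\Gamma(\Phi)\ge0$, the functional $J^*:=2\Phi-\Theta$ satisfies
$$
\Gamma(J^*)\ge|\Gamma(\Theta)|
$$
for every mixture. In particular, $J^*$ is concave.

Each $A_g$ is continuous on $\mathcal P$, as are $\mathrm{Ent}$ and, by (S1), $\Theta$. Thus $J^*$ is upper semicontinuous. By Hahn–Banach, it is the infimum of its continuous affine majorants. Each has the form $P\mapsto P\ell$ with $\ell$ bounded. Countably many suffice, by the Lindelöf property applied to the cover of $\{(P,y):y>J^*(P)\}$ by the open sets $\{y>P\ell\}$.

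Use these functions as losses, averaging each over $(1,2]$ when the original follow-up time exceeds $1$. Their Bayes risk is $J^*$. Dividing by $K(\log N)^{1/2}$ and applying Section S1.1 completes the proof. ∎

## S2. Proofs of impossibility and optimality

### S2.1. Successive digits

***Proof of Theorem 1.*** Fix an integer $d\ge3$. Let $X_1,X_2,\ldots$ be independent and uniform on $\{0,\ldots,d-1\}$. Write $I(x_1,\ldots,x_j)$ for the subinterval of $(0,1]$ with these first $j$ base-$d$ digits.

Under $\mathbb P_j$, generate the two times independently given $X$, as follows.

- With probability $q_T$, $T$ is uniform on $I(X_1,\ldots,X_j)$. Otherwise, $T=2$.
- With probability $q_C$, $C$ is uniform on $I(X_1,\ldots,X_{j-1},X_j+1\bmod d)$. Otherwise, $C=2$.

These laws belong to $\mathcal M_\infty$, and $\mathrm{pr}(T>1\mid X)=1-q_T$.

Condition on $X_{-s}$ and rescale $I(X_1,\ldots,X_{j-1})$ to $(0,1]$. The resulting observed law depends on neither $j$ nor $X_{-s}$, so $\Theta(P_{X_{-s}})$ is a constant $\theta$. Outside the first and last of the $d$ subintervals, the event and censoring subdensities are $q_T$ and $q_C(1-q_T)$. Both subdensities are at most one everywhere. As $d\to\infty$, the at-risk function converges uniformly to $1-\kappa u$, and
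$$
-\log\theta\longrightarrow\int_0^1\frac{q_T}{1-\kappa u}\,du=-\frac{q_T}{\kappa}\log(1-\kappa).
$$
This proves (a).

For $i\le j$, the law of $(X_1,\ldots,X_i,T)$ under $\mathbb P_j$ does not depend on $j$. Let $v_i$ be its oracle predictiveness. The importance under $\mathbb P_j$ is $v_j-v_{j-1}$. These nonnegative terms sum to at most one by normalization. The same argument applies to $C$ after recoding $X_j$ as $X_j+1\bmod d$, which does not change oracle predictiveness. This proves (b). ∎

### S2.2. Matching bounds

***Proof of Theorem 2.*** The lower bounds follow from Proposition 1 for rows (a) and (b), Theorems 4 and 5 for row (c), and Theorem 3 for row (d).

For the upper bounds, we reveal features one at a time under a fixed joint law of features and outcome. The successive importances sum to at most one. Suppose that, at $k$ of the steps, the law of the revealed features and outcome extends to a member of $\mathcal M_N$ in which omitting the latest feature gives $B_s\ge b$. Then $\rho_N(b)\le1/k$.

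We also use *dilution*. Introduce an independent uniform group label in $\{1,\ldots,L\}$, and reveal it first. Then reveal each later feature in one group at a time, recording a constant outside that group. This multiplies the number of steps by $L$ and divides the bias at each step by $L$.

*Row (b).* Take $q_T=q_C=1/2$ in Section S2.1. Since $4^{-2/3}<0.4$, we can fix an absolute constant $d$ for which the bias is at least $1/10$. Use $k=\lfloor\log N/\log d\rfloor$ digits and $L=\lfloor1/(10b)\rfloor$ groups.

At each step, use the shifted censoring mechanism in the group whose digit has just been revealed. In every other group, let $C$ be uniform with probability $1/2$ on the interval specified by the revealed digits, and equal to $2$ otherwise. These laws belong to $\mathcal M_N$ and have $B_s\ge b$. The importances for $T$ telescope, and so do those for $C$ after recoding. Hence $\rho_N(b)\le2/(kL)\le Kb/\log N$. If $N=\infty$, let $k\to\infty$.

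*Row (d).* Keep the same $d$, assume $N\ge d$, and take $L=\lfloor1/(10db)\rfloor$ groups. Let $U$ and $U'$ be independent uniform digits. Given them, independently make $T$ uniform on $I(U)$ and $C$ uniform on $I(U')$, each with probability $1/2$ and otherwise equal to $2$.

For each group in turn, reveal two features. The first gives $(U,U')$ unless $U'=U+1\bmod d$. The second gives $(U,U')$ in all cases. After the second feature, Condition 1 holds, because in every group either both digits are known or neither is known.

Omitting that feature reproduces the bias of $\mathbb P_1$ on the part of the group where $U'=U+1\bmod d$. This event has probability $1/(dL)$, so $B_s\ge b$. Hence $\rho_N(b)\le1/L\le Kb$.

*An auxiliary walk.* For an integer $M\ge1$, put $\epsilon:=1/(2M)$ and $n:=\lceil M^2/2\rceil$. Let $\sigma_1,\ldots,\sigma_n$ be independent uniform signs, and set $p_0:=1/2$. Call step $i$ *active* if $0<p_{i-1}<1$. Put $p_i:=p_{i-1}+\epsilon\sigma_i$ at active steps and $p_i:=p_{i-1}$ otherwise. This is a martingale in $[0,1]$. By Kolmogorov's inequality, each step is active with probability at least $1-(n-1)/M^2\ge1/2$.

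*Row (a).* Start with $(0,1]$ and perform $k=\lfloor\log_3N\rfloor$ independent rounds. In each round, run the walk. Then keep the left third of the current interval with probability $p_n$, and the right third otherwise. Finally, let $T$ be uniform on the last interval with probability $1/2$, and equal to $2$ otherwise. The features are the signs and the choices of thirds, in order.

Consider the step revealing $\sigma_i$ in some round. If $\sigma_i=1$, let $C$ be uniform on the current middle third with probability $1/2$, independently of $T$ given the revealed features. In all other cases, let $C=2$. This defines a law in $\mathcal M_N$.

Suppose the step is active, and write $p:=p_{i-1}$. When $\sigma_i$ is omitted, the at-risk probability falls from $1$ to $1-p/2$ across the left third. Across the right third, it falls from $\tfrac34(1-p/2)+\epsilon/8$ to $3/8$. Only events occur in these two thirds, and only censoring occurs between them. Therefore,
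$$
\Theta(P_{X_{-s}})=\frac12\,\frac{1-p/2}{1-p/2+\epsilon/6}\le\frac12-\frac\epsilon{12},
$$
where we used $p\ge\epsilon$. The true survival probability is $1/2$, and inactive steps have no bias. Thus each of the $kn$ sign steps has $B_s\ge1/(48M)$.

Taking $M=\lfloor1/(48b)\rfloor$ gives $\rho_N(b)\le2/(kM^2)\le Kb^2/\log N$. If $N=\infty$, let $k\to\infty$.

*Row (c).* Let $\xi$ be uniform on $(0,1]$, with ternary digits $U_i$, and run one independent walk. With probability $1/2$, set $Y=\xi$ and draw $\Delta$ with success probability $p_n$. Otherwise, set $(Y,\Delta)=(2,1)$. Define
$$
A_i:=U_i-1(\sigma_i=-1)\bmod3,
$$
and reveal $A_1,\sigma_1,\ldots,A_n,\sigma_n$ in order.

At each stage, generate conditionally independent $T$ and $C$ from the two cause-specific hazards on $(0,1]$, placing their remaining mass at $2$. This reproduces the observed law (Tsiatis, 1975). The at-risk probability is at least $1/2$, and the hazards are at most $3^n$. The resulting law therefore belongs to $\mathcal M_N$ if $3^n\le N$.

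Before $A_i$ is revealed, the features determine $U_1,\ldots,U_{i-1}$ and $p:=p_{i-1}$. Given these features and $Y=y\le1$, the event probability is $p$. Hence $\Theta=2^{-p}$.

Suppose the step is active and $A_i=a$. Then $(U_i,\sigma_i)$ equals $(a,1)$ or $(a+1\bmod3,-1)$ with equal probabilities. Follow-up ends in each of the corresponding thirds with probability $1/4$. The event proportions there are $p+\epsilon$ and $p-\epsilon$, respectively. For $a\in\{0,1\}$, the third with the larger proportion comes first, so
$$
\Theta=(3/4)^{p+\epsilon}(2/3)^{p-\epsilon}=2^{-p}(9/8)^\epsilon.
$$
For $a=2$, the order is reversed and $\Theta=2^{-p}(9/8)^{-\epsilon}$. Omitting $A_i$ thus understates survival by
$$
2^{-p}\left\{\tfrac23(9/8)^\epsilon+\tfrac13(9/8)^{-\epsilon}-1\right\}\ge\frac\epsilon6\log\frac98\ge\frac\epsilon{60}.
$$
Inactive steps have no bias. Each of the $n$ steps revealing an $A_i$ therefore has $B_s\ge1/(240M)$.

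Choose
$$
M:=\left\lfloor\min\{1/(240b),(\log_3N)^{1/2}\}\right\rfloor,\qquad L:=\lfloor1/(240Mb)\rfloor.
$$
Then $3^n\le N$ and $L\ge1/(480Mb)$. Dilution over $L$ groups gives
$$
\rho_N(b)\le\frac1{nL}\le\frac{960b}{M}\le K\{b^2+b/(\log N)^{1/2}\}.
$$
This includes the case $N=\infty$ and completes the proof. ∎
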